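\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsfonts}

\newcommand{\p}{{\sf P}}
\newcommand{\e}{{\sf E}}
\newcommand{\var}{{\sf var}\,}
\newcommand{\cov}{{\sf cov}}
\newcommand{\ind}{{\mathbb{I}}}

\newtheorem{Th}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Cor}{Corollary}

\begin{document}
\begin{center}
{\LARGE {\bf Limits of the MDR-EFE method\\
\vskip0.3cm
in the XOR-model of growing order}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vskip0.5cm

We determine the size of a stratified sample that the MDR-EFE method
needs to find $r$ relevant factors among $n$ in the XOR-model, as
$r\to\infty$ with $n/r\to\infty$ and $\log\log n=o(r)$. Suppose that
the allele frequencies are bounded away from zero and a positive
share of them do not exceed $0.14$. Put $L=\log\binom nr$. For the
customary penalty $1/\p(Y=y)$ there is a sharp threshold at an
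explicit multiple of $(8/3)^{2r/3}L^{1/3}$. Lowering the penalty for
false positives by any fixed factor raises the required size to
$2^{3r/2+o(r)}$, whereas doubling it reduces the size to
$O((8/3)^{r/2}L^{1/2})$. If enough allele frequencies are close to
$1/2$, the last order cannot be improved by any criterion that scores
a collection of factors by its contingency table with unnamed cells.
For the customary penalty we also find the cheapest share of cases
and the exact asymptotic saving due to stratification.

\section{Introduction}

A basic problem of statistical genetics is to detect factors which
influence a binary response only jointly. A widely used tool is the
{\it multifactor dimensionality reduction} (MDR) of M.Ritchie et al.
\cite{Ritchie}. Its version based on {\it error function estimation}
(MDR-EFE) is studied in \cite{Bulin}, \cite{B} and \cite{BulRak},
where strong consistency and asymptotic normality are proved for a
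fixed model. A forward search variant appears in \cite{B24}.
A.Bulinski and A.Kozhevin \cite{BK} carried the method over to
stratified samples, assigned a price to an experiment and introduced
an XOR-model of arbitrary order $r$. Their simulations for $r=3$
indicate that stratification pays off. Consistency, however, does not
tell how many observations are required, or whether another criterion
could manage with fewer. We study both questions in that XOR-model as
$r$ grows.

The model is the following. The factors $X_1,\ldots,X_n$ are
independent, and $X_i$ has the binomial law $Bin(2,p_i)$, where
$p_i\in(0,1/2]$ is a minor allele frequency. A {\it collection} is an
$r$-element set $m\subset\{1,\ldots,n\}$, and $X_m:=(X_i)_{i\in m}$.
There is one {\it relevant} collection $m_0$, with $p_i=1/2$ for
$i\in m_0$. The response $Y\in\{-1,1\}$ satisfies
\begin{equation}\label{xor}
\p(Y=1|X)=2p\;\ind\Big\{\sum_{i\in m_0}X_i\text{ is odd}\Big\},
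\qquad 0<p<1/2,
\end{equation}
so that $\p(Y=1)=p$. A collection $m\ne m_0$ is called {\it false}.
It omits a relevant factor, whose parity is a fair coin. Hence $X_m$
is independent of $Y$ (Lemma~3 of \cite{BK}).

The method selects the collection with the smallest cross-validated
estimate of $Err(f)=\e|Y-f(X)|\psi(Y)$, where the forecast $f$ is
fitted to that collection. Up to a constant factor, every positive
{\it penalty function} has the form
\begin{equation}\label{psi}
\psi(1)=\frac1{\p(Y=1)},\qquad \psi(-1)=\frac{\tau}{\p(Y=-1)}.
\end{equation}
The value $\tau=1$ gives the {\it natural} penalty, which is advocated
in \cite{Velez}, \cite{Bulin} and used in the simulations of
\cite{BK}. Set $\tau_0:=2(1-p)/(1-2p)$ and note that $\tau_0>2$. For
$\tau\geqslant\tau_0$ the constant forecast $-1$ is optimal. For all
$\tau\in(0,\tau_0)$ the optimal forecast is the same parity function,
and we consider only these $\tau$.

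These penalties turn out to need exponentially different sample
sizes. Let $r\to\infty$, $n/r\to\infty$, $\log\log n=o(r)$ and
$L:=\log\binom nr$. If the $p_i$ are bounded away from zero and a
positive share of them do not exceed $0.14$, the sizes are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}
\hline
Penalty & Sample size & Base of the exponential\\
\hline
$\tau<1$ & $2^{3r/2+o(r)}$ & $2.83$\\
$\tau=1$ & $(const+o(1))(8/3)^{2r/3}L^{1/3}$ & $1.92$\\
$1<\tau<\tau_0$ & $O((8/3)^{r/2}L^{1/2})$ & $1.63$\\
\hline
\end{tabular}
\end{center}
When enough $p_i$ are close to $1/2$, we also prove a lower bound
matching the last line. Below that order many false collections have
exactly the same contingency table as $m_0$, up to the names of the
cells. Thus the natural penalty loses an exponential factor, while
MDR-EFE with $\tau=2$ is optimal up to a constant among all criteria
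based on such tables.

Several earlier works are close to ours. Alternative scores for MDR
were compared by simulation in \cite{Bush}. B.Tahmasebi et al.
\cite{TMM} found a sharp threshold of order $L$ for uniformly
distributed factors when the number of risk cells is negligible
compared with the sample size. In our setting it is far larger than
the sample size. L.Beretta et al. \cite{BHK} proved that selecting the
variables of a noiseless Boolean function of $r$ variables, with fixed
accuracy, has minimax sample size of order $\sqrt{2^rL}+L$. The last
line of the table has the same form, but our lower bound concerns the
single model \eqref{xor} and has a different proof. The exponents
$2/3$ and $1/2$ are familiar from the testing of discrete
distributions \cite{Batu}, \cite{Chan}, where $2/3$ arises because
heavy cells mask light ones. P.Gerber et al. \cite{GHP} showed that
the power of a test based on a classifier depends on the probability
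of its high risk set, and that unbalanced classifiers may be needed.
We use this idea in Lemma~\ref{upper}. These minimax results do not
determine when the cross-validated exhaustive search succeeds or
fails. We know of no earlier threshold for it at growing order.

Section~2 describes the method and collects the estimates we need.
Section~3 contains three theorems: the exponential rates, the sharp
threshold for the natural penalty, and the general lower bound. In
Section~4 sample sizes are converted into costs.

\section{Auxiliary results}

Throughout the paper $p$, $\tau\in(0,\tau_0)$, the share of cases
$a\in(0,1)$, the number of folds $K\geqslant2$ and $q_0\in(0,1/2]$ are
fixed. The sample size $N$, the number $n$ and the $p_i$ depend on
$r$, and we always assume that
\begin{equation}\label{A}
r\to\infty,\quad N\to\infty,\quad n/r\to\infty,\quad
\log\log n=o(r),\quad q_0\leqslant p_i\leqslant1/2.
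\end{equation}
Then $L\sim r\log(n/r)$, $L/r\to\infty$ and $L=e^{o(r)}$. The letters
$c,C$ denote positive constants depending only on the fixed
parameters. They may change from line to line, and inequalities are
meant for large $r$. We write $\sharp$ for cardinality, $[\cdot]$ for
the integer part, and w.h.p. for ``with probability tending to one''.

A stratified sample consists of $[aN]$ cases and $N-[aN]$ controls.
They are independent, with laws $X|Y=1$ and $X|Y=-1$. Put $a_1:=a$ and
$a_{-1}:=1-a$. Class $y$ is divided into $K$ {\it groups} of sizes
$N_{y,k}=a_yN/K+O(1)$, and the two groups with index $k$ form the
$k$th fold. For a collection $m$ and a {\it cell} $x\in\{0,1,2\}^r$,
let $\nu_{y,k}(x)$ count the observations of group $(y,k)$ with
$X_m=x$. Define
\begin{equation}\label{rule}
A_k:=\Big\{x\colon\sum_{l\ne k}\nu_{1,l}(x)>
c_k\sum_{l\ne k}\nu_{-1,l}(x)\Big\},\qquad
c_k:=\tau\,\frac{\sum_{l\ne k}N_{1,l}}{\sum_{l\ne k}N_{-1,l}},
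\end{equation}
$$
F_{y,k}:=\frac1{N_{y,k}}\sum_{x\in A_k}\nu_{y,k}(x),\qquad
T_k:=F_{1,k}-\tau F_{-1,k},\qquad T(m):=\frac1K\sum_{k=1}^KT_k.
$$
When positive estimates of $\p(Y=y)$ are substituted into \eqref{psi}
and into the formulae of Section~3 of \cite{BK}, they cancel. The
prediction algorithm given there forecasts $1$ exactly on $A_k$, and
the error estimate is $\widehat{Err}_K=2-2T(m)$. So the probability of
correct identification is
$$
\Pi_r:=\p\big(T(m_0)>T(m)\text{ for all }m\ne m_0\big).
$$

Let $Q(x)=Q_m(x):=\p(X_m=x)$ and $P_y(x):=\p(X_m=x|Y=y)$. Each value
of a factor has probability at most
$\beta:=\max\{(1-q_0)^2,1/2\}<1$, whence $Q(x)\leqslant\beta^r$. For
false $m$ one has $P_1=P_{-1}=Q$. For $m_0$ one has
$Q(x)\leqslant2^{-r}$, the set $A_k$ contains only {\it odd} cells
(those with an odd sum of coordinates), and on these cells
\begin{equation}\label{odd}
P_1(x)=2Q(x),\qquad P_{-1}(x)=2Q(x)/\tau_0.
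\end{equation}
Introduce
$$
\theta_k:=Q(A_k),\qquad V_m:=\sum_xQ(x)\min\{1,NQ(x)\},
$$
$$
M_q(s):=(1-q)^{2+2s}+(2q(1-q))^{1+s}+q^{2+2s},\qquad
\kappa:=M_{1/2}(1)=3/8.
$$
The entropy of $Bin(2,q)$ is $H(q):=-M_q'(0)$. In particular,
$H(1/2)=\frac32\log2$.

\begin{Lemma}\label{V}
For $s\in(0,1]$ the function $q\mapsto M_q(s)$ strictly decreases on
$(0,1/2]$. Hence $H$ is nondecreasing there. For each collection $m$,
$$
e^{-C\sqrt r}\,\overline V_m\leqslant V_m\leqslant\overline V_m:=
\min_{0\leqslant s\leqslant1}N^s\prod_{i\in m}M_{p_i}(s).
$$
\end{Lemma}

{\it Proof}. Write $q=ge^{-z}$ and $1-q=ge^z$ with $z>0$. Then
$$
\partial M_q(s)/\partial q=4(1+s)g^{1+2s}\big(2^s\sinh z-\sinh((1+2s)z)\big)<0,
$$
because $2^s<1+2s$. The upper bound for $V_m$ follows from
$\min\{1,t\}\leqslant t^s$.

Let $s$ attain the minimum and put $U(x):=\log(NQ(x))$. Under the
product law $\widetilde Q:=Qe^{sU}/\overline V_m$ we have
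$$
V_m=\overline V_m\,\widetilde\e e^{\phi(U)},\qquad
\phi(t):=\min\{-st,(1-s)t\}.
$$
By minimality, $\widetilde\e U$ is zero if $0<s<1$, nonnegative if
$s=0$ and nonpositive if $s=1$. In each case
$\phi(\widetilde\e U)=0$. The function $\phi$ is $1$-Lipschitz, and
the variance of $U$ under $\widetilde Q$ is at most $Cr$. Jensen's
inequality gives $\widetilde\e e^{\phi(U)}\geqslant e^{-C\sqrt r}$.
$\square$

\begin{Lemma}\label{theta}
{\rm(a)} For every collection,
$\var\theta_k\leqslant\e\theta_k\max_xQ(x)$.

{\rm(b)} If $m$ is false, then $\e\theta_k\leqslant V_m$ and
$\p(\theta_k>2V_m+t/N)\leqslant e^{-t}$ for $t>0$. Moreover,
$\e\theta_k\geqslant cV_m$ when $\tau\leqslant1$, and
$\e\theta_k\leqslant1-c$ when $\tau=1$.

{\rm(c)} If $m=m_0$, then
$c\min\{N,2^r\}\kappa^r\leqslant\e\theta_k\leqslant2V_{m_0}$.
Moreover, $\e\theta_k\sim(1-1/K)aN\kappa^r$ when $N=o(2^r)$, and
$\e\theta_k\to1/2$ when $\liminf N^{1/r}>2^{3/2}$.
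\end{Lemma}

{\it Proof}. Multinomial vectors are negatively associated, and so are
their negatives and unions of independent families of this kind
\cite{JP}. The indicator of $\{x\in A_k\}$ increases with the number
of training cases in $x$ and decreases with the number of training
controls. Thus the indicators of distinct cells have nonpositive
covariances, which gives (a).

Let $x$ be any cell of a false collection or an odd cell of $m_0$.
Clearly $\p(x\in A_k)\leqslant\min\{1,NP_1(x)\}$. The two sums in the
definition of $A_k$ are independent binomial variables. Consider any
sequence of such cells along which $NQ(x)$ has a limit in
$[0,\infty]$.
\begin{itemize}
\item If the limit is $0$, then $\p(x\in A_k)\sim(1-1/K)aNP_1(x)$.
\item If it is positive and finite, then $\p(x\in A_k)$ stays away
from $0$ and $1$ by the Poisson theorem.
\item If it is infinite and either $m=m_0$ or $\tau<1$, then
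$\p(x\in A_k)\to1$ by the law of large numbers. For false $m$ and
$\tau=1$ the central limit theorem gives the limit $1/2$.
\end{itemize}
Arguing by subsequences, we get
$\p(x\in A_k)\geqslant c\min\{1,NQ(x)\}$ if $m=m_0$ or
$\tau\leqslant1$, and $\p(x\in A_k)\leqslant1-c$ if $m$ is false and
$\tau=1$. Summation with weights $Q(x)$ proves the statements about
$\e\theta_k$ in (b). For (c) we use in addition that
$\min\{1,NQ(x)\}\geqslant\min\{N,2^r\}Q(x)$, that
$$
2\sum_{x\text{ odd}}Q(x)^2=(3/8)^r-(-1/8)^r\sim\kappa^r,
$$
and that $-r^{-1}\log Q(X_{m_0})\to H(1/2)$ in probability.

For the tail bound, let $V'$ be the $Q$-measure of the cells with
$NQ(x)\geqslant1$. Then $\theta_k\leqslant V'+S/N$, where $S$ is the
sum of $NQ(X_m)\ind\{NQ(X_m)<1\}$ over the training cases. The
summands are independent and lie in $[0,1]$, and
$\e S\leqslant N(V_m-V')$. Hence $\e e^S\leqslant e^{2N(V_m-V')}$, and
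Markov's inequality applies. $\square$

\begin{Lemma}\label{signal}
If $N^2\kappa^r\to\infty$, then, with $\theta_k$ taken for $m_0$,
$$
T(m_0)=(1+o_\p(1))\Big(1-\frac{\tau}{\tau_0}\Big)\frac2K\sum_{k=1}^K\e\theta_k.
$$
\end{Lemma}

{\it Proof}. We have $N2^r\kappa^r\geqslant(3/2)^{r/2}$. So
Lemma~\ref{theta}(c) gives $2^r\e\theta_k\to\infty$ and
$N\e\theta_k\to\infty$. By Lemma~\ref{theta}(a),
$\theta_k/\e\theta_k\to1$ in probability. Given the other folds,
$F_{1,k}$ and $F_{-1,k}$ are binomial frequencies with means
$2\theta_k$ and $2\theta_k/\tau_0$, see \eqref{odd}. Chebyshev's
inequality shows that their relative deviations from these means tend
to zero in probability. $\square$

\begin{Lemma}\label{upper}
W.h.p., simultaneously for all false $m$,
$$
T(m)\leqslant
\begin{cases}
1-\tau+C\sqrt{LV_m/N}+CL/N,&\tau\leqslant1,\\
CL/N,&\tau>1.
\end{cases}
$$
\end{Lemma}

{\it Proof}. The frequency $F$ of successes in $j$ Bernoulli trials
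with parameter $\theta$ satisfies Okamoto's inequality \cite{Okamoto}
$$
\p(|\sqrt F-\sqrt\theta|\geqslant\varepsilon)\leqslant2e^{-j\varepsilon^2}.
$$
Choose $\varepsilon^2=CL/N$ so that $N_{y,k}\varepsilon^2\geqslant2L$
for all $y,k$. There are $e^L$ collections. By the union bound and
Lemma~\ref{theta}(b), w.h.p.
$$
|\sqrt{F_{y,k}}-\sqrt{\theta_k}|\leqslant\varepsilon,\qquad
\theta_k\leqslant2V_m+2L/N
$$
for all false $m$ and all $y,k$. For $\tau\leqslant1$ this yields
$T_k\leqslant(1-\tau)\theta_k+C\varepsilon\sqrt{\theta_k}+C\varepsilon^2$,
as required. For $\tau>1$ it yields
$$
T_k\leqslant\max_{z\geqslant0}\big((z+2\varepsilon)^2-\tau z^2\big)
=\frac{4\tau\varepsilon^2}{\tau-1}.\qquad\square
$$

\begin{Lemma}\label{anti}
Let $m$ be false and $\tau\leqslant1$. Put $t_m:=V_m$ for $\tau<1$ and
$t_m:=\sqrt{V_m/N}$ for $\tau=1$. If $NV_m<1/2$, then
$\p(T(m)=0)\geqslant1/2$. Otherwise $\p(T(m)\geqslant ct_m)\geqslant c$.
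\end{Lemma}

{\it Proof}. Write $T=T(m)$ and $V=V_m$. The expected number of
observations lying in the set $A_k$ of their own fold is at most $NV$.
This proves the first claim.

Let $NV\geqslant1/2$. The tail bound of Lemma~\ref{theta}(b) gives
$\e\theta_k^j\leqslant CV^j$ for $j\leqslant4$. Also
$\e(F_{y,k}-\theta_k)^4\leqslant C\e(\theta_k^2/N^2+\theta_k/N^3)$.
Therefore
$$
\e T\geqslant c(1-\tau)V\geqslant0,\qquad
\e T^4\leqslant C\big((1-\tau)^4V^4+V^2/N^2\big)\leqslant Ct_m^4.
$$
We claim that $\e T^2\geqslant ct_m^2$. For $\tau<1$ this follows from
the bound on $\e T$. For $\tau=1$, Lemma~\ref{theta} gives
$$
N\e T_k^2\geqslant\e\theta_k(1-\theta_k)\geqslant
(1-\e\theta_k-\beta^r)\,\e\theta_k\geqslant cV,
$$
so it is enough to check that $\e T_kT_l\geqslant0$ for $k\ne l$. Put
$D_k(x):=\nu_{1,k}(x)/N_{1,k}-\nu_{-1,k}(x)/N_{-1,k}$ and let $\e_*$
be the expectation given all folds except $k$ and $l$. Then
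$$
\e_*T_kT_l=\sum_{x,x'}\e_*\big(D_k(x)\ind\{x'\in A_l\}\big)\;
\e_*\big(D_l(x')\ind\{x\in A_k\}\big).
$$
If $x=x'$, both factors are nonnegative by the Harris inequality.
Indeed, $D_k(x)$ is centered, and it is monotone in each of the
independent counts $\nu_{\pm1,k}(x)$ in the same direction as
$\ind\{x\in A_l\}$. If $x\ne x'$, the conditional mean of $D_k(x)$
given $\nu_{\pm1,k}(x')$ is $-Q(x)D_k(x')/(1-Q(x'))$. So both factors
are nonpositive, and the claim follows.

H\"older's inequality now gives
$2\e T^+\geqslant\e|T|\geqslant(\e T^2)^{3/2}(\e T^4)^{-1/2}\geqslant ct_m$.
It remains to apply the Paley--Zygmund inequality to $T^+$. $\square$

\begin{Lemma}\label{pack}
Let $\eta\in(0,1)$, $r'\to\infty$ and $n'/r'\to\infty$. A set of size
$n'$ has a family $\mathcal V$ of $r'$-element subsets such that
$\sharp(v\setminus v')\geqslant\eta r'$ for distinct
$v,v'\in\mathcal V$ and
$\log\sharp\mathcal V\geqslant(1-\eta-o(1))\,r'\log(n'/r')$.
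\end{Lemma}

{\it Proof}. Choose the subsets greedily. Each choice excludes at most
$2^{r'}\binom{n'}{[\eta r']}$ of the $\binom{n'}{r'}$ candidates.
$\square$
\vskip0.2cm

For the sharp threshold we use a {\it Poisson scheme}, in which the
group sizes are independent Poisson variables with means $a_yN/K$. The
numbers $c_k$ in \eqref{rule} are kept unchanged. Moments in this
scheme carry the subscript $\circ$. For a false collection the counts
$\nu_{y,k}(x)$ become independent Poisson variables with means
$a_yNQ(x)/K$. Hence the variables
$$
Z_k(x):=\sqrt{\frac{Ka_1a_{-1}}{NQ(x)}}
\Big(\frac{\nu_{1,k}(x)}{a_1}-\frac{\nu_{-1,k}(x)}{a_{-1}}\Big)
$$
are independent, with mean $0$ and variance $1$. Write
$Z(x):=(Z_1(x),\ldots,Z_K(x))$ and $h(x):=\sqrt{Q(x)+1/N}$.

\begin{Lemma}\label{pois}
Let $m$ range over a family of false collections. For every cell $x$,
let $\zeta(x)$ be a function of the $2K$ counts in $x$ with
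$|\zeta(x)|\leqslant C|Z(x)|$. Put
$\overline\zeta(x):=\sqrt{Q(x)}\,(\zeta(x)-\e_\circ\zeta(x))$.

{\rm(a)} If $|\lambda|h(x)\leqslant c$, then
$\log\e_\circ e^{\lambda\overline\zeta(x)}\leqslant
\lambda^2Q(x)\big(\frac12{\sf var}_\circ\zeta(x)+C|\lambda|h(x)\big)$.

{\rm(b)} Let $(3/2)^r\leqslant N\leqslant2^r$ and
$\sum_xQ(x){\sf var}_\circ\zeta(x)\leqslant\sigma^2+o(1)$ uniformly in
$m$, where $\sigma>0$ is fixed. Then for the original sample
$\max_m|\sum_x\overline\zeta(x)|\leqslant(\sigma+o_\p(1))\sqrt{2L}$.
\end{Lemma}

{\it Proof}. Put $\mu:=NQ(x)$. Let $\Phi$ be the sum of the absolute
values of the centered counts in $x$, and $\Psi:=\Phi+\e_\circ\Phi$.
Then $|\overline\zeta(x)|\leqslant C\Psi/\sqrt N$ and
$$
\e_\circ\Psi^3e^{\Psi/\sqrt{1+\mu}}\leqslant C\mu\sqrt{1+\mu}.
$$
For $\mu\geqslant1$ this holds because each exponential moment of
$\Psi/\sqrt\mu$ is bounded uniformly in $\mu$. For $\mu<1$ it holds
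because $\Psi\leqslant\nu+3\mu$, where the total count $\nu$ is
Poisson with mean $\mu$. Since $\sqrt{1+\mu}=\sqrt N\,h(x)$, part (a)
follows from $e^t\leqslant1+t+t^2/2+|t|^3e^{|t|}$.

In (b), $\max_xh(x)$ is exponentially small in $r$. Fix
$\varepsilon>0$ and sum (a) over $x$ with
$\lambda=\pm(1+\varepsilon)\sqrt{2L}/\sigma$. In the Poisson scheme
the probability that $|\sum_x\overline\zeta(x)|$ exceeds
$(1+\varepsilon)\sigma\sqrt{2L}$ is then at most
$e^{-(1+\varepsilon)^2L+o(L)}$. The original sample is the Poisson
scheme conditioned on the $2K$ group sizes. By Stirling's formula the
condition has probability at least $cN^{-K}=e^{-o(L)}$. The union
bound over $m$ finishes the proof. $\square$

\section{The main results and discussion}

For $q_1\in[q_0,1/2]$ we say that {\it condition} $R(q_1)$ holds if,
for some fixed $\delta>0$, at least $\delta n$ irrelevant factors have
$p_i\leqslant q_1$. Put
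$$
b_1(q):=\min_{0\leqslant s\leqslant1}\big(\kappa^{-2}M_q(s)\big)^{1/(3-s)},
\qquad b_\tau(q):=2^{3/2}\;\text{ for }\tau<1.
$$
Monotonicity of the $\ell^p$-norms and Lemma~\ref{V} give
$M_q(s)\geqslant M_q(1)^{(1+s)/2}\geqslant\kappa^{(1+s)/2}$, the last
inequality being strict for $q<1/2$. Jensen's inequality gives
$M_q(s)\geqslant e^{-sH(q)}$. Together with the values at $s=0$ and
$s=1$, these bounds show that
\begin{equation}\label{b}
(8/3)^{1/2}\leqslant b_1(q)\leqslant(8/3)^{2/3}<2.
\end{equation}
They also show that the first inequality is an equality exactly for
$q=1/2$, and the second is an equality whenever
$H(q)\leqslant\frac23\log\frac83$.

\begin{Th}\label{T1}
Assume \eqref{A}.

{\rm(i)} If $\tau\leqslant1$ and $\liminf N^{1/r}>b_\tau(q_0)$, then
$\Pi_r\to1$.

{\rm(ii)} If $\tau\leqslant1$, condition $R(q_1)$ holds with
$q_1<1/2$, and $\limsup N^{1/r}<b_\tau(q_1)$, then $\Pi_r\to0$.

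{\rm(iii)} If $1<\tau<\tau_0$, there is a constant $C_0$ such that
$\Pi_r\to1$ whenever $N\geqslant C_0(8/3)^{r/2}\sqrt L$.
\end{Th}

{\it Proof}. (i) Let $\tau<1$. By Lemmas~\ref{theta}(c) and
\ref{signal}, $T(m_0)\to1-\tau/\tau_0>1-\tau$ in probability. By
Lemma~\ref{upper}, w.h.p. all false collections have
$T(m)\leqslant1-\tau+o(1)$.

Let $\tau=1$ and $b:=b_1(q_0)$. Choose $b'$ with
$b<b'<\min\{2,\liminf N^{1/r}\}$. Lemmas~\ref{theta}(c) and
\ref{signal} give $T(m_0)\geqslant c(b'\kappa)^r$ w.h.p. If $s$
attains the minimum defining $b$, then by Lemma~\ref{V}
$$
V_m/N\leqslant N^{s-1}M_{q_0}(s)^r\leqslant(b'\kappa)^{2r}(b/b')^{(3-s)r}.
$$
Also $1/N\leqslant(b'\kappa)^r(b'^2\kappa)^{-r}$, and $b'^2\kappa>1$
by \eqref{b}. Since $L=e^{o(r)}$, the bound of Lemma~\ref{upper} is
$o((b'\kappa)^r)$.

(ii) Passing to a subsequence, assume that
$r^{-1}\log N\to\rho<\log b_\tau(q_1)$. Take $[\delta n/r]$ disjoint
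collections of irrelevant factors with $p_i\leqslant q_1$. Their
number tends to infinity, and their scores $T(m)$ are independent. Put
$g(q):=\min_{0\leqslant s\leqslant1}(s\rho+\log M_q(s))$. By
Lemma~\ref{V}, uniformly over these $m$,
$$
V_m\geqslant e^{rg(q_1)-o(r)},\qquad
V_{m_0}\leqslant e^{rg(1/2)+o(r)},\qquad V_{m_0}\leqslant N\kappa^r.
$$
For $\tau=1$ the inequality $\rho<\log b_1(q_1)$ means that
$g(q_1)-\rho>2(\rho+\log\kappa)$. For $\tau<1$ we have
$g(q_1)>g(1/2)$. If the minimum for $q_1$ is attained at some $s>0$,
this follows from strict monotonicity in Lemma~\ref{V}. Otherwise
$g(q_1)=0$, while $g(1/2)<0$ because $\rho<H(1/2)$. Thus for every
$\tau\leqslant1$
\begin{equation}\label{ratio}
\min_mt_m/V_{m_0}\to\infty.
\end{equation}
For $m_0$ we have $T(m_0)\leqslant\max_kF_{1,k}$ and
$\e F_{1,k}\leqslant4V_{m_0}$.

Along a further subsequence one of two cases occurs. Suppose first
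that at least half of our collections have $NV_m\geqslant1/2$. By
Lemma~\ref{anti}, w.h.p. one of them has $T(m)\geqslant ct_m$. By
\eqref{ratio} and Markov's inequality this exceeds $T(m_0)$ w.h.p.
Suppose now that at least half have $NV_m<1/2$. Then w.h.p. one of
them has $T(m)=0$. For such $m$ we have $t_m<1/N$, so \eqref{ratio}
gives $NV_{m_0}\to0$. Hence w.h.p. all the $F_{1,k}$ for $m_0$ vanish,
and $T(m_0)\leqslant0$.

(iii) By Lemmas~\ref{theta}(c) and \ref{signal}, w.h.p.
$NT(m_0)\geqslant c\min\{C_0^2L,(3/2)^{r/2}\}$. By Lemma~\ref{upper},
w.h.p. $NT(m)\leqslant CL$ for all false $m$. It suffices to take
$C_0^2>C/c$. $\square$
\vskip0.2cm

{\bf Remark 1}. By \eqref{b} and the comment after it, the natural
penalty needs exponentially more observations than $\tau=2$ as soon as
$R(q_1)$ holds for some $q_1<1/2$. The reason is that collections of
rarer alleles have larger sets $A_k$ and therefore noisier scores.
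Given the training data, $T_k$ has mean $(1-\tau)\theta_k$ and
standard deviation at most $C\sqrt{\theta_k/N}$. For $\tau>1$ the
negative mean offsets the additional noise, while for $\tau=1$ nothing
does. The choice $\tau=2$ requires no knowledge of $p$ or of the
$p_i$.
\vskip0.2cm

For the natural penalty the threshold can be located up to a factor
$1+o(1)$. Set
$$
v_K:=1+\frac{2(K-1)}{\pi\sqrt{2K-3}},\qquad
N_*(a):=\left(\frac{v_KK^2(1-p)^2L}{2(K-1)^2a^3(1-a)}\right)^{1/3}
\Big(\frac83\Big)^{2r/3}.
$$

\begin{Th}\label{T2}
Assume \eqref{A}, $\tau=1$ and condition $R(q_1)$ with
$H(q_1)<\frac23\log\frac83$ $($for instance, $q_1=0.14)$. Then
$\Pi_r\to1$ if $\liminf N/N_*(a)>1$, and $\Pi_r\to0$ if
$\limsup N/N_*(a)<1$.
\end{Th}

{\it Proof}. Here $b_1(q_0)=b_1(q_1)=(8/3)^{2/3}$. By Theorem~\ref{T1}
and a subsequence argument we may assume that $N^{1/r}\to(8/3)^{2/3}$.
Since $2(1-1/\tau_0)=1/(1-p)$, Lemmas~\ref{theta}(c) and \ref{signal}
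give
\begin{equation}\label{sig}
T(m_0)=(1+o_\p(1))\frac{(K-1)aN\kappa^r}{K(1-p)}.
\end{equation}
We will prove that
\begin{equation}\label{noise}
\max_{m\ne m_0}T(m)=(1+o_\p(1))\sqrt{\frac{v_KL}{2a(1-a)N}}.
\end{equation}
The ratio of \eqref{sig} to \eqref{noise} is
$(1+o_\p(1))(N/N_*(a))^{3/2}$, so the theorem will follow.

{\it Step 1. Reduction to a sum over cells.} For false $m$ put
$$
\xi(x):=\frac1{\sqrt K}\sum_{k=1}^KZ_k(x)\big(2\ind\{x\in A_k\}-1\big),
\qquad W_m:=\sum_x\sqrt{Q(x)}\,\xi(x).
$$
For the original sample $\sum_x\sqrt{Q(x)}Z_k(x)=O(1)$, and the same
sum over $x\in A_k$ equals $\sqrt{a_1a_{-1}N/K}\,T_k+O(1)$. Hence
$$
W_m=2\sqrt{a(1-a)N}\;T(m)+O(1)
$$
uniformly in $m$. So \eqref{noise} is equivalent to
$\max_mW_m=(1+o_\p(1))\sqrt{2v_KL}$. Note that
$|\xi(x)|\leqslant|Z(x)|$. Also $\e_\circ\xi(x)=0$, since $Z_k(x)$ is
independent of $A_k$.

{\it Step 2. The upper bound.} We work in the Poisson scheme. If
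$NQ(x)\to0$, the probability of $\{x\in A_k\}$ tends to zero. Then
$Z_k(x)\ind\{x\in A_k\}\to0$ in mean square, and
${\sf var}_\circ\xi(x)\to1$.

If $NQ(x)\to\infty$, then $Z(x)$ converges in law to a standard
Gaussian vector $\mathcal Z$ and has bounded fourth moments. The event
$\{x\in A_k\}$ has the form $\sum_{l\ne k}Z_l(x)>o_\p(1)$. Thus
$(Z(x),\xi(x))$ converges in law, together with second moments, to
$(\mathcal Z,G_0(\mathcal Z))$, where
$$
G_0(z):=\frac1{\sqrt K}\sum_{k=1}^Kz_k\,{\rm sgn}\sum_{l\ne k}z_l.
$$
Let $\varphi$ be the standard normal density and
$S:=\mathcal Z_3+\ldots+\mathcal Z_K$. We have
$\e(\mathcal Z_1{\rm sgn}(\mathcal Z_1+S)|S)=2\varphi(S)$, whence
$$
\var G_0(\mathcal Z)=1+4(K-1)\e\varphi(S)^2=v_K.
$$

Finally, $\log Q(X_m)$ is a sum of $r$ independent uniformly bounded
variables whose variances are bounded away from zero. By the
Berry--Esseen inequality, for each fixed $t>1$ the $Q$-measure of the
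cells with $1/t\leqslant NQ(x)\leqslant t$ tends to zero uniformly in
$m$. As $v_K>1$, we get
$\sum_xQ(x){\sf var}_\circ\xi(x)\leqslant v_K+o(1)$.
Lemma~\ref{pois}(b) yields the upper bound in \eqref{noise}.

{\it Step 3. A family of competitors and smoothing.} Fix
$\eta\in(0,1/4)$ so small that $q_0^{2\eta}>2/3$. Among the irrelevant
factors with $p_i\leqslant q_1$ choose a set $u$ of size $[\eta r]$.
Apply Lemma~\ref{pack} with $r'=r-\sharp u$ to the remaining such
factors, and add $u$ to each subset. We obtain a family $\mathcal M$
of collections containing $u$ such that
$$
\log\sharp\mathcal M\geqslant((1-\eta)^2-o(1))L,\qquad
\sharp(m\setminus m')\geqslant\eta r/2\;\text{ for }m\ne m'.
$$
For $m\in\mathcal M$ the variable $-\log Q(X_m)$ has mean at most
$rH(q_1)$ and variance at most $Cr$. The assumption on $H(q_1)$
implies that, for each fixed $t$,
\begin{equation}\label{dense}
Q_m\{x\colon NQ_m(x)\leqslant t\}\to0\quad\text{uniformly in }m\in\mathcal M.
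\end{equation}

The function $G_0$ is even. Choose an even bounded Lipschitz function
$G$ with $G(0)=0$ and $\e(G(\mathcal Z)-G_0(\mathcal Z))^2<\eta^2$.
The standard deviation $\sigma$ of $G(\mathcal Z)$ is at least
$\sqrt{v_K}-\eta$. From now on constants may depend on $\eta$ and $G$.
Put
$$
f_m(x):=G(Z(x))-\e_\circ G(Z(x)),\qquad
W_m':=\sum_x\sqrt{Q_m(x)}\,f_m(x).
$$
By \eqref{dense} and the convergence established in Step~2,
${\sf var}_\circ W_m'\to\sigma^2$ and
${\sf var}_\circ(W_m-W_m')\leqslant\eta^2+o(1)$ uniformly on
$\mathcal M$. By Lemma~\ref{pois}(b), for the original sample
\begin{equation}\label{smooth}
\max_{m\in\mathcal M}|W_m-W_m'|\leqslant(\eta+o_\p(1))\sqrt{2L}.
\end{equation}

{\it Step 4. Covariances.} We show that $\cov_\circ(W_m',W_{m'}')\to0$
uniformly over distinct $m,m'\in\mathcal M$. Put
$$
Q(x,x'):=\p(X_m=x,X_{m'}=x'),\quad
\alpha:=\frac{Q(x,x')}{Q_m(x)},\quad\alpha':=\frac{Q(x,x')}{Q_{m'}(x')}.
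$$
Then $\alpha,\alpha'\leqslant\beta^{\eta r/2}$. Let $\mathcal G$ be
generated by the $2K$ counts of observations lying in both cells $x$
and $x'$. The variables $f_m(x)$ and $f_{m'}(x')$ are conditionally
independent given $\mathcal G$.

Recall the Charlier polynomials, defined by
$\sum_jC_j(\nu;\mu)t^j/j!=(1+t)^\nu e^{-t\mu}$. They form an
orthogonal basis for the Poisson law with mean $\mu$, with squared
norms $j!\mu^j$. If $\nu$ is the sum of independent Poisson variables
$\nu'$ and $\nu''$ with means $\alpha\mu$ and $(1-\alpha)\mu$, the
generating function gives $\e(C_j(\nu;\mu)|\nu')=C_j(\nu';\alpha\mu)$.
Expand $f_m(x)$ in products of these polynomials in the $2K$ counts.
Conditioning on $\mathcal G$ keeps the terms orthogonal and multiplies
the squared norm of a term of total degree $j$ by $\alpha^j$. Denoting
the linear part by $f_m^{(1)}(x)$, we obtain
$$
\e_\circ\big(\e_\circ(f_m(x)|\mathcal G)\big)^2\leqslant\alpha\,e_m(x)^2,
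\qquad
e_m(x)^2:=\e_\circ f_m^{(1)}(x)^2+\beta^{\eta r/2}\e_\circ f_m(x)^2.
$$
The numbers $e_m(x)$ are bounded. They tend to zero when
$NQ_m(x)\to\infty$, because the standardized counts converge to a
Gaussian vector, and an even function of that vector is orthogonal to
the linear functions. By \eqref{dense},
$\sum_xQ_m(x)e_m(x)^2\to0$. Since
$\sqrt{Q_m(x)Q_{m'}(x')\alpha\alpha'}=Q(x,x')$, two applications of
the Cauchy--Schwarz inequality give
$$
|\cov_\circ(W_m',W_{m'}')|\leqslant\sum_{x,x'}Q(x,x')e_m(x)e_{m'}(x')\to0.
$$

{\it Step 5. Gaussian comparison.} Let $(\Gamma_m)_{m\in\mathcal M}$
be a centered Gaussian vector with the covariances that $(W_m')$ has
in the Poisson scheme. Then
$\e(\Gamma_m-\Gamma_{m'})^2\geqslant2\sigma^2-o(1)$ for $m\ne m'$.
Comparison with independent variables by the Sudakov--Fernique
inequality gives
\begin{equation}\label{SF}
\e\max_m\Gamma_m\geqslant(\sigma-o(1))\sqrt{2\log\sharp\mathcal M}.
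\end{equation}

For a value $z$ of $X_u$ put $Q_u(z):=\p(X_u=z)$. Let $U_{z,m}$ be the
part of the sum $W_m'$ over the cells extending $z$. All collections
in $\mathcal M$ contain $u$. Hence the centered vectors
$U_z:=(U_{z,m})_{m\in\mathcal M}$ are independent in the Poisson
scheme. The choice of $\eta$ ensures that $Q_u(z)\geqslant1/N$, so
$h(x)\leqslant\sqrt{2Q_u(z)}$ for the cells extending $z$. By
Lemma~\ref{pois}(a),
$\e_\circ\exp(c|U_{z,m}|/\sqrt{Q_u(z)})\leqslant C$. As
$\sharp\mathcal M\leqslant e^L$, it follows that
$$
\e_\circ\|U_z\|_\infty^3\leqslant CL^3Q_u(z)^{3/2}.
$$
The same bound holds for a centered Gaussian vector with the
covariance of $U_z$.

We now apply Lindeberg's method to a smooth maximum, as in
\cite{Chat}. The function $\mathcal F(t):=L^{-1}\log\sum_me^{Lt_m}$
differs from $\max_mt_m$ by at most $1$. Its third derivative in a
direction $d$ is bounded by $8L^2\|d\|_\infty^3$. Replace the $U_z$
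one at a time by independent Gaussian vectors with the same first two
moments. By Taylor's formula the expectation of $\mathcal F$ changes
in total by at most
$$
CL^5\sum_zQ_u(z)^{3/2}\leqslant CL^5\beta^{[\eta r]/2}\to0.
$$
Thus $\Xi:=\max_{m\in\mathcal M}W_m'$ satisfies
$\e_\circ\Xi=\e\max_m\Gamma_m+O(1)$.

{\it Step 6. Return to the original sample.} Since $G$ is Lipschitz,
adding or deleting one observation changes $\Xi$ by at most
$C/\sqrt N$. The Poisson scheme and the original sample can be coupled
so that they differ by $O(\sqrt N)$ observations on average. Hence
$\e\Xi=\e_\circ\Xi+O(1)$. Also $\var\Xi=O(1)$ by the Efron--Stein
inequality. With \eqref{smooth} and \eqref{SF} this gives
$$
\max_{m\ne m_0}W_m\geqslant
\big((\sqrt{v_K}-\eta)(1-\eta)-\eta-o_\p(1)\big)\sqrt{2L}.
$$
As $\eta$ is arbitrarily small, \eqref{noise} is proved. $\square$
\vskip0.2cm

Next we ask what any other score could achieve. The {\it table} of a
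collection is the multiset of the $3^r$ vectors
$(\nu_{y,k}(x))_{y,k}$. In other words, it is the contingency table by
class and fold with the names of the cells erased. Call a criterion
{\it model-free} if it applies one function to the table of each
collection and selects the best value, breaking ties uniformly at
random. Examples are MDR-EFE with any penalty, the $\chi^2$ and
likelihood ratio statistics, the empirical mutual information, and the
permutation $p$-values of these statistics.

\begin{Th}\label{T3}
Assume \eqref{A}, and let at least $\sqrt{nr}$ irrelevant factors have
$p_i\geqslant1/2-r^{-1/2}$. There is a constant $c_0>0$ such that, for
$$
N\leqslant c_0(8/3)^{r/2}\sqrt L,
$$
the number of false collections having the same table as $m_0$ tends
to infinity in probability. In particular, every model-free criterion
selects $m_0$ with probability tending to zero.
\end{Th}

{\it Proof}. Put $\Lambda:=N^2\kappa^r\leqslant c_0^2L$. The constants
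$c,C,C_1$ below do not depend on $c_0$. Let $I$ be the set of factors
mentioned in the statement. For $v\subset I$ denote by $\kappa_v$ the
probability that two observations agree on all factors of $v$. Since
$M_{1/2-t}(1)=3/8+t^2+6t^4$, we have
$$
\kappa^{\sharp v}\leqslant\kappa_v\leqslant C\kappa^{\sharp v}
\quad\text{for }\sharp v\leqslant r.
$$
For $m_0$ we have $P_y\leqslant2Q$ on all cells, so two observations
agree on $m_0$ with probability at most $4\kappa^r$. If $\Lambda\to0$,
then w.h.p. no two observations agree on $m_0$, nor on any of a fixed
number of collections in $I$. All these tables then coincide. Passing
to subsequences, we may therefore assume that $\inf_r\Lambda>0$.

Put $r':=[r/6]$ and fix $u\subset I$ with $\sharp u=r-r'$. Three
observations agree on a given factor from $I$ with probability
$5/32+o(1)$. On $m_0$ they agree with probability at most $8(5/32)^r$.
Because
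$$
(8/3)^{3/2}(5/32)^{5/6}<0.93,
$$
the expected numbers of triples agreeing on $u$ or on $m_0$ tend to
zero.

The {\it type} of a pair of observations is the unordered pair of
their groups. There are $K(2K+1)$ types, each with between $cN^2$ and
$N^2$ pairs. Let $J_t$ and $d_t$ count the pairs of type $t$ which
agree on $u$ and on $m_0$, respectively. Disjoint pairs are
independent, and two overlapping agreeing pairs form an agreeing
triple. So the variance of each count is at most its mean plus $o(1)$.
Consequently, w.h.p. no triple agrees on $u$ or on $m_0$, and for all
$t$
\begin{equation}\label{good}
c\Lambda\kappa^{-r'}\leqslant J_t\leqslant C\Lambda\kappa^{-r'},\qquad
d_t\leqslant8\Lambda+\sqrt L.
\end{equation}
We condition on values of the factors in $u\cup m_0$ having these
properties. The pairs agreeing on $u$ are then disjoint, and the
factors in $I\setminus u$ keep their original law.

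By Lemma~\ref{pack} there is a family $\mathcal V$ of $r'$-element
subsets of $I\setminus u$ such that
$$
\sharp(v\setminus v')\geqslant r'/2\;\text{ for }v\ne v',\qquad
\log\sharp\mathcal V\geqslant(1/24-o(1))L.
$$
Let $E_v$ be the event that, for every $t$, exactly $d_t$ of the $J_t$
pairs also agree on $v$. On $E_v$ the collections $u\cup v$ and $m_0$
have no cell with three or more observations, and they have equally
many doubly occupied cells of each type. The numbers of singly
occupied cells in each group and of empty cells are then equal too. So
the two tables coincide.

Put $\mu_{t,v}:=J_t\kappa_v\in[c\Lambda,C\Lambda]$. The numbers $d_t$
and $\mu_{t,v}$ are $O(L)=e^{o(r)}$, while $1/J_t$ and $\kappa_v$ are
exponentially small. Hence the Poisson approximation of the binomial
probabilities has relative error $o(1)$, uniformly in $v$, and
\begin{equation}\label{first}
\p(E_v)=(1+o(1))\prod_te^{-\mu_{t,v}}\frac{\mu_{t,v}^{d_t}}{d_t!}
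\geqslant e^{-C_1\Lambda-o(L)}.
\end{equation}
For the inequality we used $d!\leqslant d^d$ and \eqref{good}. Namely,
$d_t\log(d_t/\mu_{t,v})$ is at most $C\Lambda$ if
$\Lambda\geqslant\sqrt L$, and at most $O(\sqrt L\log L)$ otherwise.

Now take $v\ne v'$ and one type $t$, and write $J=J_t$, $d=d_t$,
$\mu=\mu_{t,v'}$. Given which $d$ of the $J$ pairs agree on $v$, the
pairs agree on $v'$ independently. Each of these $d$ pairs does so
with probability $\varrho:=\kappa_{v'\setminus v}\leqslant C\kappa^{r'/2}$.
Each of the other $J-d$ pairs does so with probability
$$
\kappa_{v'}\frac{1-\kappa_{v\setminus v'}}{1-\kappa_v}
=\kappa_{v'}\big(1+O(\kappa^{r'/2})\big).
$$
By the same approximation, the conditional probability that exactly
$d$ pairs agree on $v'$ is at most
$$
(1+o(1))\sum_{i=0}^d\binom di\varrho^ie^{-\mu}\frac{\mu^{d-i}}{(d-i)!}
\leqslant(1+o(1))\,e^{-\mu}\frac{\mu^d}{d!}\Big(1+\frac{\varrho d}{\mu}\Big)^d.
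$$
Here $\varrho d^2/\mu\to0$. Different types are independent, so
$\p(E_v\cap E_{v'})\leqslant(1+o(1))\p(E_v)\p(E_{v'})$ uniformly.

Take $c_0^2:=1/(30C_1)$. By \eqref{first},
$\sharp\mathcal V\min_v\p(E_v)\to\infty$. Therefore the sum
$$
\sum_{v\in\mathcal V}\frac{\ind\{E_v\}}{\sharp\mathcal V\;\p(E_v)}
$$
has mean $1$ and variance $o(1)$, while its terms tend to zero
uniformly. Hence the number of events $E_v$ that occur tends to
infinity in probability. $\square$
\vskip0.2cm

{\bf Remark 2}. Some restriction on the criterion is necessary in
Theorem~\ref{T3}. A statistician who knows the form \eqref{xor} can
keep only the collections whose sum is odd in every case. For a false
collection the sum is odd with probability
$\frac12(1-\prod_{i\in m}(1-2p_i)^2)\leqslant\frac12$, so $2L$ cases
suffice. Theorem~\ref{T3} does not cover procedures that use the names
of the cells or combine the tables of different collections.
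\vskip0.2cm

{\bf Example}. In the simulations of \cite{BK} the irrelevant $p_i$
are drawn independently from the uniform law on $[0.05,0.5]$. Keep
this design and assume \eqref{A} with $n\geqslant r^2$. About one
fifth of the $p_i$ do not exceed $0.14$, and
$H(0.14)<0.644<\frac23\log\frac83$. The expected number of irrelevant
$p_i\geqslant1/2-r^{-1/2}$ is
$(n-r)/(0.45\sqrt r)\geqslant2\sqrt{nr}$. So the conditions of all
three theorems on the $p_i$ hold w.h.p. The natural penalty has
threshold $N_*(a)$. The penalty with $\tau=2$ needs a sample of order
exactly $(8/3)^{r/2}\sqrt L$, and no model-free criterion improves on
it by more than a constant factor. $\square$

\section{Cost approach to experiments}

Following \cite{BK}, let a complete observation cost $1$, of which
$w/(1+w)$ is paid for $Y$ and $1/(1+w)$ for $X$. Here $w\geqslant0$ is
fixed. Responses are measured until both strata are full, and $X$ is
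measured only for the $N$ retained individuals. By the law of large
numbers the total cost is $(1+o_\p(1))N/\lambda_0(a)$, where
$$
\lambda_0(a):=(1+w)\Big(1+w\max\Big\{\frac ap,\frac{1-a}{1-p}\Big\}\Big)^{-1}
$$
is the constant from Lemma~4 of \cite{BK}. Under the conditions of
Theorem~\ref{T2} the critical budget is therefore
$B(a):=N_*(a)/\lambda_0(a)$.

\begin{Cor}
Under the conditions of Theorem~\ref{T2} the critical budget $B(a)$ is
smallest at
$$
a_*=\max\Big\{p,\;\frac3{2+\sqrt{4+3w/p}}\Big\}.
$$
\end{Cor}

{\it Proof}. The function $B(a)$ is proportional to
$1/(\lambda_0(a)\,a(1-a)^{1/3})$. It decreases on $(0,p]$, since
$p<1/2$. For $a>p$ its logarithmic derivative is
$\frac1{3(1-a)}-\frac1{a(1+wa/p)}$, which has the sign of
$(w/p)a^2+4a-3$. $\square$
\vskip0.2cm

In particular, when responses are free, the best design takes three
cases per control.

For comparison, consider the method of \cite{Bulin} with the natural
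penalty for $N$ i.i.d. observations, which cost $N$. The sample is
split into $K$ folds of size $N/K+O(1)$. A cell is declared risky if
the frequency of cases among its training observations exceeds
$\widehat p$. Errors on cases and controls have weights $1/\widehat p$
and $1/(1-\widehat p)$. Here $\widehat p$ is either $p$ or the
frequency of cases in a union of folds.

\begin{Cor}
Let the conditions of Theorem~\ref{T2} hold and
$N/N_*(p)\to t\in(0,\infty)$. Then the method for i.i.d. observations
identifies $m_0$ with probability tending to $1$ if $t>1$ and to $0$
if $t<1$. The ratio of its critical budget to that of the balanced
stratified design is
\begin{equation}\label{gain}
\frac{N_*(p)}{B(1/2)}=\frac{1+w}{(2p+w)\,(2(1-p))^{1/3}}.
\end{equation}
\end{Cor}

{\it Proof}. Condition on the responses and put $a=p$. Outside an
event of arbitrarily small probability we obtain a stratified sample
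and sets $A_k$ of the form \eqref{rule}, now with
$$
N_{y,k}=a_yN/K+O(\sqrt N),\qquad c_k=a_1/a_{-1}+O(N^{-1/2}).
$$
The error estimate equals $2-2T(m)+O(N^{-1/2})$ uniformly in $m$, and
this remainder is negligible compared with \eqref{noise}.

The proofs of \eqref{sig} and \eqref{noise} need only the two
displayed relations. For \eqref{sig} only cells with $NQ(x)\to0$
occur, and the asymptotics of $\p(x\in A_k)$ is unchanged. The
condition in Lemma~\ref{pois}(b) still has probability at least
$cN^{-K}$. The remainders in Steps~1 and~6 are still $O(1)$. In Step~2
the threshold for $\sum_{l\ne k}Z_l(x)$ is
$O_\p(\sqrt{Q(x)})=o_\p(1)$. This proves the first assertion. Formula
\eqref{gain} follows from $\lambda_0(1/2)=2p(1+w)/(2p+w)$. $\square$
\vskip0.2cm

For $w=0.1$ and $p=0.025$, $0.05$, $0.1$, as in \cite{BK}, the ratio
\eqref{gain} is about $5.87$, $4.44$ and $3.01$. The corresponding
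optimal shares $a_*$ are about $0.50$, $0.58$ and $0.65$. For large
$w$ the ratio falls below $1$, so balanced stratification can also be
the more expensive plan. These are limits as $r\to\infty$, and we do
not claim that they are accurate for $r=3$.

Thus, under the conditions of Theorem~\ref{T2}, stratification changes
the critical budget by a constant factor. By Theorem~\ref{T1}(iii),
doubling the penalty for false positives divides it by at least
$c(8/3)^{r/6}L^{-1/6}$. Under the additional condition of
Theorem~\ref{T3} no model-free criterion gains more in order. The best
constant between $c_0$ and $C_0$ remains to be found.

\end{document}
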